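# ENTROPY CONCENTRATION UNDER THE LEAST FAVORABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The simplest argument for maximizing entropy is a count. Among the outcomes of $N$ trials whose frequencies obey given linear constraints, nearly all have entropy close to the largest allowed. Jaynes (1979) made this quantitative: the entropy deficit, multiplied by $2N$, has a limiting Chi-squared distribution. He stressed that the constraints enter only through the number $k$ of degrees of freedom they leave, so that one table serves for every problem.

That limit, however, is taken with the constraints held fixed, and its derivation replaces a sum by an integral. The sample numbers that satisfy the constraints exactly lie on a lattice, whose mesh depends on the arithmetic of the coefficients. However large $N$ is, some constraints make the mesh as coarse as the fluctuations being counted. Is there, then, a table depending on $k$ alone that serves for all constraints at once? If so, what are its entries?

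We answer this when the expected sample numbers are large and the greatest entropy actually attained is not too far below the formal maximum; the precise condition is (4) below. The deficit is measured from the attained maximum. A universal table exists, and it differs from the Chi-squared table in the leading term. At any fixed significance level, the critical value $k+O(\sqrt k)$ must be replaced by

$$k\log 4+O(1).$$

We also find the exponent of the whole worst-case tail. It has three pieces, and joins the Chi-squared exponent when the statistic reaches $2k$.

Earlier refinements of entropy concentration went in other directions. Van Campenhout and Cover (1981), Csiszár (1984) and Grünwald (2008) prove limit theorems for given constraints. Oikonomou and Grünwald (2016) give explicit bounds for finite $N$. They point out the arithmetic difficulty and avoid it by letting the constraints hold within a tolerance. Here the constraints remain exact.

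The closest earlier work concerns Gaussian distributions on lattices. Banaszczyk (1993) showed that a Gaussian centered at a lattice point obeys the Chernoff bound of the Chi-squared distribution. For other centers, the bounds derived from his work deteriorate as the center moves away from the lattice (Aggarwal, Dadush and Stephens-Davidowitz, 2015; Stephens-Davidowitz, 2016). Our main step is a bound, valid for every lattice and every center, that is free of this distance and has the best possible exponent.

## 2. UNIVERSAL CONCENTRATION THEOREM

Each of $N$ trials has $n$ possible results. An outcome is a sequence of $N$ results; it has frequencies $f_i$ and entropy $H=-\sum f_i\log f_i$. Let $C$ be the class of outcomes satisfying

$$\sum_{i=1}^n A_{ji}f_i=D_j,\qquad 1\le j\le m. \tag{1}$$

The coefficients are arbitrary real numbers. We suppose that the rows of $A$, together with $(1,\dots,1)$, are linearly independent, that $k=n-m-1\ge1$, and that $C$ is not empty. Let $p$ be the probability distribution of greatest entropy $H_{\max}$ subject to (1), and suppose that every $p_i>0$. We call such a specification a *problem*.

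There may be no outcome with frequencies near $p$. Let $H^*$ be the greatest entropy of an outcome in $C$, and split Jaynes's statistic $N(H_{\max}-H)$ into

$$G=N(H_{\max}-H^*),\qquad Y=N(H^*-H). \tag{2}$$

The gap $G$ is the same for all outcomes in $C$, so concentration is a question about $Y$. Write

$$R(x)=\text{fraction of the outcomes in }C\text{ with }Y\ge x,\qquad \eta=\sum_{i=1}^n\frac1{Np_i}. \tag{3}$$

A sequence of problems with the same $k$ is *regular* if

$$\eta\,(1+G)^3\to0. \tag{4}$$

All of $N,n,A,D$ may vary along the sequence. When the $p_i$ stay away from zero, (4) says that $N\to\infty$ and $G=o(N^{1/3})$. Note that $G$ is at most the value of Jaynes's statistic for any one outcome in $C$, such as the observed one.

Define

$$J_k(x)=\begin{cases}0,& x\le k\log2,\\[2pt] \tfrac12\,(x-k\log 2),& k\log2\le x\le k,\\[2pt] x-\dfrac k2-\dfrac k2\log\dfrac{2x}{k},& x\ge k.\end{cases} \tag{5}$$

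The last expression is the Chernoff exponent of $\frac12\chi^2_k$.

**Theorem 1.**

(a) *In any problem, let $T\ge40(G+k)$ and suppose that $\varepsilon=(\eta T^3)^{1/2}\le1$. Then for all $x\ge0$,*

$$R(x)\le e^{4\varepsilon-J_k(x)}+e^{-T/2}. \tag{6}$$

*In particular, $\limsup R(x)\le e^{-J_k(x)}$ along every regular sequence.*

(b) *For every $k\ge1$ and $x\ge0$ there is a regular sequence along which*

$$\liminf R(x)\ \ge\ \frac{e^{-J_k(x)}}{250\,(1+J_k(x))}. \tag{7}$$

*It can be chosen with a single constraint having integer coefficients (depending on $N$), with $G$ bounded, and with $p$ tending to the uniform distribution.*

(c) *For $0<\alpha<1$, let $x_k(\alpha)$ be the infimum of the $x\ge0$ such that $\limsup R(x)\le\alpha$ along every regular sequence with $k$ degrees of freedom. Then*

$$(k-1)\log2+\log\frac{1-\alpha}{\alpha}\ \le\ x_k(\alpha)\ \le\ k\log2+2\log\frac1\alpha. \tag{8}$$

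The difference between the two sides of (8) does not depend on $k$. The quantity to compare with a Chi-squared table is $2x_k(\alpha)$. The proofs are in the Appendix.

## 3. EQUIPARTITION ON A LATTICE

Near its maximum the entropy is nearly quadratic, and the class $C$ resembles a system of $k$ oscillators whose positions are confined to a lattice. Let $L$ be a lattice of full rank in $\mathbb R^k$, let $t\in\mathbb R^k$, and let $d$ be the least length of a point of $L+t$. Define the energy above the ground state, and its partition function, by

$$E(u)=\tfrac12\,(|u|^2-d^2),\qquad Z(\beta)=\sum_{u\in L+t}e^{-\beta E(u)}. \tag{9}$$

We call $E$ a *lattice energy*. Equivalently, it is a quadratic polynomial on $\mathbb Z^k$ with positive definite quadratic part and minimum zero.

Let $U$ be a random point of $L+t$, and $V$ a random point of $L$, each with probabilities proportional to $e^{-|\cdot|^2/2}$. We write $E$ also for the random variable $E(U)$, and use brackets for expectations.

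**Theorem 2.** *For every $L$ and $t$,*

$$\langle E\rangle+\tfrac12\langle|V|^2\rangle\le k, \tag{10}$$

$$\frac{Z(\beta)}{Z(1)}\le\begin{cases}\beta^{-k/2},&0<\beta\le\frac12,\\ 2^{k(1-\beta)},&\frac12\le\beta\le1,\end{cases} \tag{11}$$

*and consequently*

$$\Pr(E\ge x)\le e^{-J_k(x)},\qquad \langle E\rangle\le k\log2. \tag{12}$$

In the continuum, each term of (10) has the equipartition value $k/2$. On a shifted lattice the first can exceed that value, but (10) says that the pair cannot. The first line of (11) is also an equality in the continuum limit. Thus every lattice obeys the classical bound, provided that the temperature is at least doubled. We shall see that no smaller factor suffices in all dimensions.

For comparison, Banaszczyk's method gives

$$\Pr(E\ge x)\le\Big(\frac{e\,(2x+d^2)}{k}\Big)^{k/2}e^{-x},\qquad 2x+d^2\ge k,$$

which is the type of estimate used in the lattice papers cited above. By (12), the term $d^2$ may be deleted whenever $x\ge k$. By the lower bounds in Appendix E, it cannot be deleted at $x=ck$ for any fixed $c$ with $\frac12<c<1$ and large $k$. Regev and Stephens-Davidowitz (2017) bounded the second moments of $U$ from below by those of $V$; inequality (10) is a bound from above.

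## 4. EXAMPLES: COARSE CONSTRAINTS

The failure of the Chi-squared table can be seen by direct counting. A quantity with possible values $0,1,60$ is measured $3000$ times, and its average is $61/3$. Here $k=1$, $p$ is uniform, and the admissible sample numbers are

$$(1000+59z,\ 1000-60z,\ 1000+z),\qquad z\text{ an integer}.$$

Each of $z=\pm1$ can be realized about $0.029$ times as often as $z=0$, and the other values are negligible. So $5.5\%$ of the outcomes have $2Y>7.08$, where the table predicts $0.8\%$.

To obtain the constant $\log2$, we need many points at one level and a single point below them. On $\mathbb Z^l$ consider

$$\Pi(z)=\sum_{i<l}z_i(z_i+z_l-1)+l\,z_l(z_l-1). \tag{13}$$

Its quadratic part is $\sum_{i<l}(z_i+z_l/2)^2+\frac14(3l+1)z_l^2$, which is positive definite. For $z_l=0$ it equals $\sum_{i<l} z_i(z_i-1)$, and for $z_l=1$ it equals $\sum_{i<l} z_i^2$. For other integers $z_l$ it is at least

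$$\Big(\frac l2-\frac{l-1}4\Big)(z_l-1)^2>0.$$

Thus $\Pi\ge0$, and its zeros are the vertices of a pyramid, with base $\{0,1\}^{l-1}\times\{0\}$ and apex $(0,\dots,0,1)$. Polynomials of this kind are familiar from the theory of Delaunay cells (Erdahl, 1992).

For $g\ge0$, take the lattice energy $\kappa\Pi(z)+g(1-z_l)^2$ and let $\kappa\to\infty$. Only the vertices retain any probability. The limiting law of the energy is carried by $0$ and $g$, and the mass at $g$ contributed by the base is

$$\frac{2^{l-1}e^{-g}}{1+2^{l-1}e^{-g}}. \tag{14}$$

Take $l=k\ge2$ and $g=(k-1)\log2$. Half the mass is then at each level, so the long interval in (8) is not an effect of anchoring it at $H^*$: no interval shorter than $g$, wherever placed, holds more than half. The same choice gives

$$Z(\beta)/Z(1)\to\tfrac12\big(1+2^{(k-1)(1-\beta)}\big).$$

Hence the second line of (11) is sharp within a factor of 3, and the first line fails for every $\beta\in(\frac12,1)$ once $k$ is large. The choice $g=(k-1)\log2-\log k$ gives mean energy greater than $k\log2-\log k-2$, so the constant in (12) is sharp as well.

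Appendix D shows that every lattice energy arises from actual constraints. Table 1 gives the resulting critical values. The lower bounds come from (8), and the upper bounds from solving $J_k(x)=\log20$.

**Table 1. Critical values of $2Y$ at the 5% level**

| $k$ | Chi-squared | Worst case, at least | Worst case, at most |
|---:|---:|---:|---:|
| 4 | 9.5 | 10.0 | 15.4 |
| 25 | 37.7 | 39.1 | 46.7 |
| 100 | 124.3 | 143.1 | 150.7 |
| 1000 | 1074.7 | 1390.7 | 1398.3 |

The first row is the case of a die with one measured average. Jaynes's 95% range of width $4.74/N$ is too short for some regular sequences, while the range of width $7.7/N$ below $H^*$ suffices for all of them.

Some restriction on $G$ is necessary. Take $n=3$ and $N$ even, and let the constraint describe the line through the sample numbers

$$(N/2,\ N/2,\ 0)\quad\text{and}\quad(s,\ s+1,\ N-2s-1),\qquad s<N/4.$$

The first two entries of their difference are coprime, so these are consecutive integer points of the line, and they are its only nonnegative ones. Choose $s\approx0.1135N$ so that the second has $NH=N\log2+\frac14\log N+O(1)$. By Stirling's formula their multiplicities are of order $2^NN^{-1/2}$ and $2^NN^{-3/4}$. Almost all outcomes therefore have $Y=\frac14\log N+O(1)$, although $k=1$. Here $\eta\to0$, but $G$ is of order $N$.

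## 5. CONCLUSION

Under the regularity condition (4), entropy concentration can be guaranteed from the number of degrees of freedom alone. The guarantee lengthens the critical value by a factor tending to $\log4=1.386\ldots$, and for $2Y\ge2k$ it leaves the exponent of the tail unchanged.

The extreme constraints have coefficients that grow with $N$, so there is no conflict with the Chi-squared limit for fixed rational constraints. The numerical constants in (6) are crude, and make that inequality useful only for very large $N$. We have not determined the additive constant in (8), nor how far (4) can be weakened.

## APPENDIX

### A. The pair inequality

For a positive definite matrix $B$, put

$$\varphi_t(B)=\log\sum_{u\in L+t}e^{-u\cdot Bu/2}+\tfrac12\log\det B.$$

By Poisson summation, $e^{\varphi_t(B)}$ is a constant depending only on $L$ times

$$\sum_y e^{-y\cdot B^{-1}y/2}\cos(y\cdot t),$$

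where $y$ runs over $2\pi$ times the dual lattice. As in Banaszczyk (1993), it follows that

$$\varphi_t(B)\le\varphi_0(B)\le\varphi_0(B')\qquad\text{if }B\preceq B'. \tag{A1}$$

Let $U\in L+t$ and $V\in L$ now be independent, with weights $e^{-u\cdot Bu/2}$ and $e^{-v\cdot Bv/2}$. Put $M=\langle UU^{\mathsf T}\rangle$ and $S=\langle VV^{\mathsf T}\rangle$. For symmetric $P$,

$$\frac{d}{d\tau}\varphi_t(B-\tau P)\Big|_{\tau=0}=\tfrac12\operatorname{tr}P(M-B^{-1}), \tag{A2}$$

and likewise for $\varphi_0$ with $S$ in place of $M$. The latter derivative is nonpositive for $P\succeq0$, by (A1). Since $L$ has full rank, we obtain

$$0\prec S\preceq B^{-1}. \tag{A3}$$

The map $(u,v)\mapsto(u+v,u-v)$ is a bijection from $(L+t)\times L$ onto the pairs of points of $L+t$ that are congruent modulo $2L$. This is the rotation used by Aggarwal, Dadush and Stephens-Davidowitz (2015), and by Regev and Stephens-Davidowitz (2017), who derived moment inequalities from it. By the parallelogram law, the joint weight factors into equal functions of $u+v$ and $u-v$. So, given their common class modulo $2L$, the vectors $U+V$ and $U-V$ are independent and identically distributed.

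It follows that the two variables

$$(U\pm V)\cdot P(U\pm V)=U\cdot PU+V\cdot PV\pm2\,U\cdot PV$$

have nonnegative covariance. Since $\langle V\rangle=0$, this says

$$\operatorname{Var}(U\cdot PU)+\operatorname{Var}(V\cdot PV)\ge4\operatorname{tr}(PMPS). \tag{A4}$$

We turn this lower bound on variances into an upper bound on second moments by an extremal argument. Define

$$\Psi=\varphi_t+\varphi_0,\qquad w=\varphi_0-\varphi_t\ge0,\qquad K=B^{1/2}(M+S)B^{1/2}-2I,$$

$$\mu(B)=\tfrac12\operatorname{tr}K_+-w,$$

where $K_+$ is the positive part of $K$. All are continuous functions of $B$.

**Lemma 1.** $\mu(I)\le0$.

*Proof.* Suppose that $\mu(I)=c>0$. Maximize

$$\Psi(B)+\frac c{2k}\log\det B\quad\text{over}\quad\mathcal B=\{0\prec B\preceq I:\ \mu(B)\ge c\}. \tag{A5}$$

By (A1), $\Psi\le2\varphi_0(I)$ on $\mathcal B$. On the part of $\mathcal B$ where the objective is at least its value at $I$, the determinant is therefore bounded away from zero. That part is compact, so the maximum is attained at some $B_1$.

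Make the change of coordinates $u\mapsto B_1^{1/2}u$. This preserves $\mu$ and the ordering of matrices, and changes the objective by a constant. We may thus compute as if $B_1=I$. The upper bound in (A5) becomes a matrix $\succeq I$, and it remains satisfied when $B$ is decreased.

At this point $K=M+S-2I$, and $\frac12\operatorname{tr}K_+=\mu+w\ge c$. Let $P$ be the orthogonal projection on the positive eigenspaces of $K$, and let $r\ge1$ be its rank. Move along $B_\tau=I-\tau P$, with primes denoting derivatives in $\tau$. By (A2),

$$\tfrac12\operatorname{tr}PK(B_\tau)=(1-\tau)\Psi'(\tau).$$

Since $\operatorname{tr}K_+\ge\operatorname{tr}PK$ for every symmetric $K$, and $w=2\varphi_0-\Psi$,

$$\mu(B_\tau)\ge\xi(\tau):=(1-\tau)\Psi'(\tau)+\Psi(\tau)-2\varphi_0(\tau),$$

with equality at $\tau=0$. Now

$$\Psi''(0)=\tfrac14\big[\operatorname{Var}(U\cdot PU)+\operatorname{Var}(V\cdot PV)\big]-r,\qquad 2\varphi_0'(0)=\operatorname{tr}PS-r.$$

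Hence (A4) gives

$$\xi'(0)=\Psi''(0)-2\varphi_0'(0)\ge\operatorname{tr}\big(P(M-I)PS\big).$$

By (A3), $M-I=K+(I-S)\succeq K$, so $P(M-I)P\succeq K_+$. As $S\succ0$ and $K_+\ne0$, we conclude that $\xi'(0)>0$. Thus $B_\tau\in\mathcal B$ for small $\tau>0$.

But the derivative of the objective at $\tau=0$ is

$$\Psi'(0)-\frac{cr}{2k}=\tfrac12\operatorname{tr}K_+-\frac{cr}{2k}\ge\frac c2>0.$$

This contradicts maximality. ∎

### B. Proof of Theorem 2

Let $Z_0(\beta)=\sum_{v\in L}e^{-\beta|v|^2/2}$. If $u_0$ is a shortest point of $L+t$, then $E(u_0\pm v)=\frac12|v|^2\pm u_0\cdot v$. Pairing $v$ with $-v$ gives the standard inequality

$$Z(\beta)\ge Z_0(\beta). \tag{A6}$$

At $\beta=1$ this says that $w(I)\le d^2/2$. By Lemma 1,

$$\operatorname{tr}M+\operatorname{tr}S-2k\le\operatorname{tr}K_+\le d^2,$$

which is (10). Applied to $\sqrt\beta\,L$ and $\sqrt\beta\,t$, inequality (10) reads $-\beta\frac d{d\beta}\log(ZZ_0)\le k$. Therefore

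$$\beta^kZ(\beta)Z_0(\beta)\ \text{ is nondecreasing in }\beta. \tag{A7}$$

Split $Z(\beta)$ into the contributions $Z^{(1)},\dots,Z^{(2^k)}$ of the classes modulo $2L$. Since $E(u+v)+E(u-v)=2E(u)+|v|^2$, the rotation gives

$$\sum_jZ^{(j)}(\beta)^2=Z(2\beta)Z_0(2\beta).$$

This identity is due to Aggarwal, Dadush and Stephens-Davidowitz (2015); see also Aggarwal and Stephens-Davidowitz (2018, Lemma 2.1). For $\beta\le\frac12$, Cauchy's inequality, (A7) and (A6) yield

$$Z(\beta)^2\le2^kZ(2\beta)Z_0(2\beta)\le\beta^{-k}Z(1)Z_0(1)\le\beta^{-k}Z(1)^2.$$

This is the first line of (11). (When $\beta$ is a power of $\frac12$, their identity and (A6) already suffice; Lemma 1 supplies the other values.) The second line follows from the convexity of $\log Z$ on $[\frac12,1]$.

Since $Z(\beta)/Z(1)=\langle e^{(1-\beta)E}\rangle$, Markov's inequality with $\beta=1$, $\frac12$ and $k/2x$ gives the three cases of the tail bound. Jensen's inequality at $\beta=\frac12$ gives the bound on the mean. ∎

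The bounds (11) increase with $k$, so (11) and (12) also hold for lattices of dimension less than $k$. For all these lattices, taking $\beta=k/2y$ gives

$$\#\{u:E(u)\le y\}\le e^{\beta y}Z(\beta)\le(2ey/k)^{k/2}Z(1),\qquad y\ge k. \tag{A8}$$

We shall also use that $J_k$ is convex, with slope between 0 and 1, and that $J_k(x)\ge\frac12(x-k\log2)$ for all $x$.

### C. From outcomes to a lattice

Given a problem, put $a_i=Np_i$. Let $\Lambda$ be the set of integer vectors $\nu$, with entries of either sign, such that $\sum\nu_i=N$ and $\nu/N$ satisfies (1). It is a translate of a lattice of rank at most $k$. Put

$$\delta_i=\frac{\nu_i-a_i}{a_i},\qquad q(\nu)=\tfrac12\sum a_i\delta_i^2,\qquad q_*=\min_\Lambda q.$$

Then $E=q-q_*$ is a lattice energy of dimension at most $k$.

**Lemma 2.** *Under the hypotheses of Theorem 1(a),*

$$e^{-2\varepsilon}\Pr(E\ge x+2\varepsilon)-e^{-T/2}\le R(x)\le e^{2\varepsilon}\Pr(E\ge x-2\varepsilon)+e^{-T/2}.$$

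*Proof.* The entropy is stationary at $p$ subject to the constraints, so $\sum(\nu_i-a_i)\log p_i=0$ on $\Lambda$. For nonnegative $\nu\in\Lambda$ it follows that

$$\Phi(\nu):=N\big(H_{\max}-H(\nu/N)\big)=\sum a_ih(\delta_i),\qquad h(\delta)=(1+\delta)\log(1+\delta)-\delta.$$

The number $N!/\prod\nu_i!$ of outcomes with sample numbers $\nu$ is proportional to

$$\omega(\nu)=e^{-\Phi+\sigma},\qquad\sigma=\sum\big[\ell(\nu_i)-\ell(a_i)\big],\qquad\ell(z)=z\log z-z-\log\Gamma(z+1).$$

Set $\omega=0$ if some $\nu_i<0$. We have $\ell(0)=0$ and $\ell(1)=-1$, and the usual bounds for the digamma function give $-1/2z<\ell'(z)<0$.

The hypotheses imply $T\ge40$ and $a_i\ge1/\eta\ge40^3$. By Cauchy's inequality,

$$\sum|\delta_i|\le\sqrt{2\eta q}=\frac{\sqrt2\,\varepsilon}{T}\sqrt{q/T}\le0.04\,\varepsilon\sqrt{q/T}. \tag{A9}$$

*The inner region, $q\le T$.* Here every $|\delta_i|\le0.04$, so $\nu$ is positive and $|h(\delta_i)-\delta_i^2/2|\le|\delta_i|^3/5$. Thus

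$$|\Phi-q|\le\tfrac25\,q\max|\delta_i|\le0.6\,\varepsilon,\qquad|\sigma|\le\sum|\delta_i|\le0.04\,\varepsilon. \tag{A10}$$

*The outer region, $q>T$.* Let $\nu$ be nonnegative. The standard inequality $h(\delta)\ge\delta^2/(2+2|\delta|/3)$ and (A9) give

$$\Phi\ge0.98\sqrt{qT}>G.$$

So the minimum $G$ of $\Phi$ is attained in the inner region. By (A10), $|G-q_*|\le0.6\varepsilon$, and $|Y-E|\le2\varepsilon$ throughout the inner region.

Next, $\sigma\le\Phi/4+2\eta$. To check this term by term, use $h(\delta)\ge\delta^2/2$ for $\delta\le0$:

- If $\nu_i\ge a_i$, the term of $\sigma$ is nonpositive.
- If $a_i/2\le\nu_i<a_i$, it is at most $|\delta_i|\le a_i\delta_i^2/8+2/a_i$.
- If $\nu_i<a_i/2$, it is at most $1+\frac12\log a_i\le a_i/32\le a_ih(\delta_i)/4$.

Hence both $\omega$ and $e^{-q}$ are at most $e^{-0.7\sqrt{qT}}$ in the outer region.

By (A8) and $T\ge40k$, the shell $j^2T<q\le(j+1)^2T$, for $j\ge1$, contains at most

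$$\big(2e(j+1)^2T/k\big)^{k/2}Z(1)\le e^{0.1jT}Z(1)$$

points. Let $\Omega=\sum_\Lambda e^{-q}=e^{-q_*}Z(1)$, and note that $q_*\le G+1\le T/40$. Summing over shells, the outer region has total weight at most $\gamma\Omega$ under either $\omega$ or $e^{-q}$, where

$$\gamma=2e^{-0.575T}\le e^{-T/2}/10.$$

Together with (A10), this gives

$$\frac{e^{-0.64\varepsilon}\big[\Pr(E\ge x+2\varepsilon)-\gamma\big]}{e^{0.64\varepsilon}+\gamma}\le R(x)\le\frac{e^{0.64\varepsilon}\Pr(E\ge x-2\varepsilon)+\gamma}{e^{-0.64\varepsilon}(1-\gamma)}.$$

Setting $\gamma=0$ changes each bound by at most $6\gamma$, and the lemma follows. ∎

Lemma 2 and (12) give (6), because $J_k$ has slope at most 1. Along a regular sequence take $T=(1+G)\,[\eta(1+G)^3]^{-1/6}$. Then $T\to\infty$ and $\varepsilon\to0$, and eventually $T\ge40(G+k)$. This proves Theorem 1(a), and with it the upper bound in (8).

### D. Every lattice occurs

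**Lemma 3.** *For each lattice energy $E$ of dimension $k$, there is a regular sequence of the kind described in Theorem 1(b) along which the distribution of $Y$ over $C$ converges weakly to the law of $E$.*

*Proof.* We approximate the lattice by primitive integer lattices, using a triangular construction like that of Sloane, Vaishampayan and Costa (2011).

Let $n=k+2$, and let $e_1,\dots,e_n$ be the coordinate vectors. By the Gram–Schmidt process, any positive definite Gram matrix is realized by vectors $c_1,\dots,c_k$ with $c_j$ in the span of $e_1-e_n,\dots,e_j-e_n$. Completing the square, we may therefore write

$$E(z)=\tfrac12\Big|\sum_j(z_j+y_j)c_j\Big|^2-\text{const},\qquad z\in\mathbb Z^k,$$

with real $y_j$.

Let $N\to\infty$ through multiples of $n$, and put $\rho=\sqrt{N/n}$. Define $b_j\in\mathbb Z^n$ as follows. Its first $j$ coordinates are those of $\rho c_j$ rounded down, coordinate $j+1$ is 1, the last coordinate makes the sum zero, and the others vanish. Then $b_j=\rho c_j+O(1)$. Coordinates $2,\dots,k+1$ of the $b_j$ form a triangular matrix with unit diagonal. So the $b_j$ are independent, and every integer vector in their real span is an integer combination of them.

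Choose an integer vector $\nu^0$ with sum $N$ such that

$$\nu^0=(N/n,\dots,N/n)+\rho\sum y_jc_j+O(1).$$

Choose an integer row $A$ orthogonal to all $b_j$ and not proportional to $(1,\dots,1)$, and put $D=A\cdot\nu^0/N$. For this single constraint, $\Lambda=\nu^0+\sum\mathbb Zb_j$.

The real solution $\nu^0-\sum y_jb_j$ lies within $O(1)$ of $(N/n,\dots,N/n)$. Hence $H_{\max}\ge\log n-O(N^{-2})$, and Pinsker's inequality gives $a_i=N/n+O(1)$. Thus $\eta\to0$ and $G\le\Phi(\nu^0)=O(1)$, so the sequence is regular.

The polynomial $q(\nu^0+\sum z_jb_j)$ converges coefficientwise to $\frac12|\sum(z_j+y_j)c_j|^2$, whose quadratic part is positive definite. Its minimum on $\mathbb Z^k$ converges too, and by dominated convergence the law of $q-q_*$ tends to that of $E$. Lemma 2 transfers this to $Y$. ∎

### E. The lower bounds

Let $\mathcal L_k$ be the weak closure of the laws of $k$-dimensional lattice energies. Suppose that a law in $\mathcal L_k$ gives mass greater than $\theta$ to $(x,\infty)$. Then so does the law of some lattice energy, and Lemma 3 supplies a regular sequence with $\liminf R(x)>\theta$.

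The lower bound in (8) now follows from (14) with $l=k$, since that mass exceeds $\alpha$ whenever $g<(k-1)\log2+\log\frac{1-\alpha}\alpha$.

For (7), note that fine lattices put the law of $\frac12\chi^2_j$ in $\mathcal L_j$. Orthogonal sums show that the convolution of laws in $\mathcal L_j$ and $\mathcal L_l$ lies in $\mathcal L_{j+l}$. Comparing derivatives gives

$$\int_x^\infty z^{s-1}e^{-z}\,dz\ge \frac{x^se^{-x}}{1+x}\qquad(s>0),$$

and Stirling's formula gives $\Gamma(s)\le5(s/e)^s$ for $s\ge\frac12$. Therefore

$$\Pr\big(\tfrac12\chi_j^2>x\big)\ge\frac{e^{-J_j(x)}}{5(1+x)},\qquad x\ge j\ge1. \tag{A11}$$

Write $J=J_k(x)$. If $x\ge k$, convexity gives $J/x\ge J_k(k)/k>1/7$, and (A11) with $j=k$ proves (7).

If $x<k$, put

$$j=\Big\lfloor\frac{2J}{1-\log2}\Big\rfloor,\qquad l=k-j\ge1,\qquad g=l\log2+1.$$

Convolve the $l$-dimensional pyramid law with the law of $\frac12\chi^2_j$, taken to be the point mass at zero when $j=0$. The first summand equals $g$ with probability $1/(1+2e)$. Since $J_j(j)=j(1-\log2)/2\le J$ and $j\le7J$, the second is at least $j$ with probability at least $e^{-J}/[35(1+J)]$. When both events occur, the sum is at least

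$$g+j=k\log2+j(1-\log2)+1>k\log2+2J\ge x.$$

As $35(1+2e)<250$, this proves (7) and completes the proof of Theorem 1. ∎

## REFERENCES

D. Aggarwal, D. Dadush & N. Stephens-Davidowitz (2015), "Solving the Closest Vector Problem in $2^n$ Time: The Discrete Gaussian Strikes Again!," Proc. FOCS; arXiv:1504.01995.

D. Aggarwal & N. Stephens-Davidowitz (2018), "Just Take the Average! An Embarrassingly Simple $2^n$-Time Algorithm for SVP (and CVP)," Proc. SOSA; arXiv:1709.01535.

W. Banaszczyk (1993), "New Bounds in Some Transference Theorems in the Geometry of Numbers," Math. Ann., 296, 625.

I. Csiszár (1984), "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," Ann. Probab., 12, 768.

R. Erdahl (1992), "A Cone of Inhomogeneous Second-Order Polynomials," Discrete Comput. Geom., 8, 387.

P. D. Grünwald (2008), "Entropy Concentration and the Empirical Coding Game," Statistica Neerlandica, 62, 374; arXiv:0809.1017.

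E. T. Jaynes (1979), "Concentration of Distributions at Entropy Maxima," 19th NBER-NSF Seminar on Bayesian Statistics, Montreal.

K. N. Oikonomou & P. D. Grünwald (2016), "Explicit Bounds for Entropy Concentration under Linear Constraints," IEEE Trans. Inform. Theory, 62, 1206; arXiv:1107.6004.

O. Regev & N. Stephens-Davidowitz (2017), "An Inequality for Gaussians on Lattices," SIAM J. Discrete Math., 31, 749; arXiv:1502.04796.

N. J. A. Sloane, V. A. Vaishampayan & S. I. R. Costa (2011), "A Note on Projecting the Cubic Lattice," Discrete Comput. Geom., 46, 472.

N. Stephens-Davidowitz (2016), "Discrete Gaussian Sampling Reduces to CVP and SVP," Proc. SODA; arXiv:1506.07490.

J. van Campenhout & T. M. Cover (1981), "Maximum Entropy and Conditional Probability," IEEE Trans. Inform. Theory, 27, 483.
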